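# Parallel Variable Distribution via the Mean Value Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Ferris and Mangasarian for parallel variable distribution (PVD) is derived from one application of the mean value theorem. A single argument covers unconstrained problems and problems over a cartesian product of closed convex sets. For a uniformly continuous gradient and arbitrary secondary directions, it shows that accumulation points of the iterates are stationary, and that the optimality function tends to zero if the objective values of the iterates are bounded below. An example shows that this last proviso, which is tacit in the original, cannot be dropped. The proof uses no quadratic bound, projection or sufficient decrease estimate. For a strongly convex objective with a blockwise Lipschitz gradient, the original linear rate is also recovered.

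## 1 Introduction

This note concerns the PVD algorithm of Ferris and Mangasarian [4] for

$$\min_{x\in X} f(x),\qquad X=X_1\times\cdots\times X_p, \tag{1.1}$$

where $f\colon\mathbb R^n\to\mathbb R$ is continuously differentiable and each $X_l\subseteq\mathbb R^{n_l}$ is nonempty, closed and convex. The algorithm passes from $x^i$ to $x^{i+1}$ in two steps.

**Parallelization:** For $l=1,\dots,p$, processor $l$ finds

$$x^{i_l}\in\arg\min\left\{f(x)\;\middle|\;x\in X,\ \ x_{\bar l}=x^i_{\bar l}+D^i_{\bar l}\lambda\ \text{ for some }\lambda\in\mathbb R^{p-1}\right\}. \tag{1.2}$$

**Synchronization:** Any $x^{i+1}\in X$ is accepted for which

$$f(x^{i+1})\le\min_{l=1,\dots,p}f(x^{i_l}). \tag{1.3}$$

In (1.2), $x_{\bar l}$ consists of all blocks of $x$ except the $l$th, and $D^i_{\bar l}$ is the block diagonal matrix formed from the blocks $d^i_s$, $s\ne l$, of a direction $d^i\in\mathbb R^n$. As in [4], the subproblems are assumed to have solutions.

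The main result of [4] is a convergence theorem, proved once for $X=\mathbb R^n$ (Theorem 2.1 there) and again for (1.1) (Theorem 3.6 there). It assumes a Lipschitz gradient and bounded $\{d^i\}$. It has two conclusions: accumulation points are stationary, and an optimality function tends to zero along the whole sequence. The constrained proof uses auxiliary functions, a quadratic bound, Frank–Wolfe directions, the Armijo rule, forcing functions and lower semicontinuity of a distributed optimality function.

The later arguments known to us are of two kinds.

- The first kind bounds the decrease of $f$ from below by a measure of nonstationarity. The extensions of PVD by Solodov [12, 13] and Fukushima [5], which we cite from memory, rest on such sufficient decrease conditions. So do analyses of block Frank–Wolfe [7] and block proximal gradient steps [8, 11].
- The second kind passes to the limit in a comparison of function values along a convergent subsequence. It was used for maximum block improvement by Chen, He, Li and Zhang [1]; see also [10, Theorem 3]. It is very short and gives the first conclusion, but it does not give the second for unbounded iterates.

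We start from the comparison used in [1, 10] and divide it by a step length that tends to zero more slowly than the decrease of $f$. Both conclusions can then be read off one difference quotient, and no descent step has to be constructed. The ingredients are old. Direct search methods are analyzed by applying the mean value theorem to trial points that fail to improve $f$ enough [6], [2, Section 2.3.2]. The square root step length appears in a direct proof of Barbălat's lemma [3], and uniform continuity of the gradient is a classical hypothesis for descent methods [9, Chapter 14]. The contribution here is to combine them into one short proof of the whole PVD theorem. None of the cited results is used in our proofs.

Section 2 proves the convergence theorem and compares the proof with the alternatives. Section 3 treats the linear rate, and Section 4 concludes.

Our notation is as follows. Gradients are row vectors, $\nabla_lf$ is the gradient with respect to block $l$, and $\|\cdot\|$ is the Euclidean norm. The vector $P_lh$ agrees with $h$ in block $l$ and is zero elsewhere, so $\sum_lP_lh=h$. A point $x\in X$ is *stationary* if it satisfies the minimum principle

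$$\nabla f(x)(y-x)\ge0\qquad\forall y\in X. \tag{1.4}$$

For a fixed $\alpha>0$, the *optimality function* of [4] is

$$\phi(x):=-\min_h\left\{\nabla f(x)h\;\middle|\;x+h\in X,\ \|h\|_\infty\le\alpha\right\},\qquad x\in X. \tag{1.5}$$

It is nonnegative because $h=0$ is admissible. It vanishes exactly at stationary points because, for each $y\in X$, a small positive multiple of $y-x$ is admissible. If $X=\mathbb R^n$, then $\phi(x)=\alpha\|\nabla f(x)\|_1$, so the unconstrained case needs no separate treatment.

## 2 Unconstrained and Block Constrained PVD

The following theorem contains both forms of the convergence result of [4].

**Theorem 2.1** ***PVD Algorithm:*** *In problem (1.1), let $\nabla f$ be uniformly continuous on $\mathbb R^n$ (for instance, Lipschitz). Let $x^0\in X$ and let the directions $d^i$ be arbitrary. Repeat (1.2) and (1.3), stopping if $\phi(x^i)=0$.*

**Convergence:** *Either the algorithm stops at a stationary point, or $\{x^i\}$ is infinite and:*

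*(i) Every accumulation point of $\{x^i\}$ is stationary.*

*(ii) If $\{f(x^i)\}$ is bounded below, as it is whenever $\{x^i\}$ has an accumulation point, then $\phi(x^i)\to0$. For $X=\mathbb R^n$ this says that $\nabla f(x^i)\to0$.*

**Proof** The algorithm stops only at stationary points, so let $\{x^i\}$ be infinite. Put $\delta_i:=f(x^i)-f(x^{i+1})$. If $x^i+h\in X$ and $0\le t\le1$, then $x^i+tP_lh\in X$, since $X$ is a product of convex sets. This point is feasible in (1.2) with $\lambda=0$, so (1.3) gives

$$f(x^i+tP_lh)-f(x^i)\ge-\delta_i,\qquad l=1,\dots,p. \tag{2.1}$$

Taking $h=0$ shows that $\{f(x^i)\}$ is nonincreasing. It is therefore bounded below by $f(\bar x)$ for any accumulation point $\bar x$. Thus for both (i) and (ii) we may assume that it converges, so that $\delta_i\to0$. For $i\ge1$ put $t_i:=\sqrt{\delta_i}+1/i$. Then $t_i\to0$ and $\delta_i/t_i\to0$.

Let $i$ run through any subsequence, and let $\{h^i\}$ be bounded with $x^i+h^i\in X$. For each $l$ and all large $i$, (2.1) and the mean value theorem give a point $z^{i,l}$ within $t_i\|h^i\|$ of $x^i$ such that

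$$-\frac{\delta_i}{t_i}\le\frac{f(x^i+t_iP_lh^i)-f(x^i)}{t_i}=\nabla f(z^{i,l})P_lh^i=\nabla f(x^i)P_lh^i+o(1). \tag{2.2}$$

The last equality holds by uniform continuity of $\nabla f$. Summing over $l$ yields

$$\liminf_i\ \nabla f(x^i)h^i\ge0. \tag{2.3}$$

For (i), take a subsequence converging to $\bar x$, which lies in the closed set $X$, and take $h^i=y-x^i$ with $y\in X$. Then (2.3) is (1.4) at $\bar x$.

For (ii), take the whole sequence and let $h^i$ attain the minimum in (1.5) at $x^i$. Then (2.3) reads $\limsup_i\phi(x^i)\le0$, and $\phi\ge0$. □

The proviso in (ii) is not written in the statements in [4], but both proofs there fix an accumulation point before deriving the limit. Theorem 2.1 covers that case, and also sequences with no accumulation point whose values are bounded below. With no proviso at all the assertion is false.

**Example 2.2** Let $X=\mathbb R^2$, $p=2$, $d^i=0$ and

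$$f(x)=\tfrac12(x_1-x_2)^2-x_1-x_2.$$

The gradient is Lipschitz. The two subproblems have the solutions $(x_2^i+1,x_2^i)$ and $(x_1^i,x_1^i+1)$, and we let $x^{i+1}$ be the better one. The components of $\nabla f$ sum to $-2$ everywhere. Hence the algorithm never stops and $\nabla f(x^i)\not\to0$.

**Remark 2.3** The same proof allows the following variations.

(a) Uniform continuity enters only in (2.2). Along a bounded subsequence, the points $x^i$ and $z^{i,l}$ stay in a compact set, where it is automatic. Thus continuous differentiability suffices for (i), and also for (ii) if $\{x^i\}$ is bounded.

(b) A starting point outside $X$, which [4] permits, changes nothing. If the first iteration can be carried out, then $x^1\in X$ and the theorem applies from there.

(c) Closedness of $X$ serves only to place $\bar x$ in $X$ and to attain the minimum in (1.5). Without it, accumulation points still satisfy the inequality (1.4). Part (ii) also holds, on defining $\phi$ by an infimum and choosing $h^i$ to attain it within $1/i$.

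We now compare the proof with the sufficient decrease approach. That approach can be shortened well beyond [4] by setting $\lambda=0$ and replacing the Armijo rule by an explicit step, as in [7, 8]. The shortest version we know for (1.1) still has four stages:

1. Prove a quadratic upper bound for $f$.
2. Minimize that bound over each $X_l$, or along a Frank–Wolfe segment.
3. Bound the resulting decrease from below in terms of $\phi$.
4. Prove a continuity property of $\phi$, or of a projection residual, in order to pass to accumulation points.

In the proof above, (2.2) replaces the first three stages. The fourth disappears, because (i) and (ii) are two substitutions in (2.3). When $X=\mathbb R^n$, stages 2–4 are already easy, so the saving there is smaller and consists of the quadratic bound and the Lipschitz hypothesis.

## 3 PVD with a Strongly Convex Objective

For completeness we also derive the linear rate [4, Theorem 2.2] from (2.1). The contraction factor and the interpolation toward the solution are known from randomized block descent [11], and we claim no novelty for them. Recall that $f$ is strongly convex with constant $k>0$ if

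$$f(x+h)-f(x)\ge\nabla f(x)h+\tfrac k2\|h\|^2\qquad\forall x,h\in\mathbb R^n. \tag{3.1}$$

Such an $f$ is coercive and strictly convex, so (1.1) has a unique solution $\bar x$, which is stationary.

**Theorem 3.1** ***Linear rate:*** *Let $f$ satisfy (3.1), and let $\{x^i\}$ be generated by (1.2) and (1.3) from $x^0\in X$. Suppose that for some $L$ and all $i$, $l$ and $h\in\mathbb R^n$,*

$$\|\nabla_lf(x^i+P_lh)-\nabla_lf(x^i)\|\le L\|P_lh\|. \tag{3.2}$$

*Then $k\le L$ and*

$$\|x^i-\bar x\|\le\left(\frac2k\left(f(x^0)-f(\bar x)\right)\right)^{\frac12}\left(1-\frac{k}{pL}\right)^{\frac i2}. \tag{3.3}$$

**Proof** For $t\ge0$, (3.2) gives

$$f(x^i+tP_lh)-f(x^i)=\int_0^t\nabla f(x^i+sP_lh)P_lh\,ds\le t\,\nabla f(x^i)P_lh+\frac{Lt^2}{2}\|P_lh\|^2.$$

Comparison with (3.1) shows that $k\le L$. Take $h=\bar x-x^i$ and $t=k/L$. By (2.1), whose derivation used no smoothness, the left side is at least $f(x^{i+1})-f(x^i)$. Summing over $l$ and using (3.1), we obtain

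$$p\left(f(x^{i+1})-f(x^i)\right)\le\frac kL\left(\nabla f(x^i)h+\frac k2\|h\|^2\right)\le\frac kL\left(f(\bar x)-f(x^i)\right).$$

Hence

$$f(x^{i+1})-f(\bar x)\le\left(1-\frac k{pL}\right)\left(f(x^i)-f(\bar x)\right).$$

By (3.1) and (1.4) at $\bar x$, we have $\frac k2\|x^i-\bar x\|^2\le f(x^i)-f(\bar x)$, and (3.3) follows. □

The bound in [4] is for $X=\mathbb R^n$ and has $1-\frac1p(k/K_1)^2$ in place of $1-\frac k{pL}$. There $K_1$ is a common Lipschitz constant for the gradients of the functions $(x_l,\lambda)\mapsto f(x_l,x^i_{\bar l}+D^i_{\bar l}\lambda)$. Setting $\lambda=0$ shows that (3.2) holds with $L=K_1$. Since $k/K_1\le1$, (3.3) implies that bound.

## 4 Conclusion

Over a product of closed convex sets, the convergence of PVD rests on inequality (2.1): no feasible change in a single block gains more than the iteration does. When the gradient is uniformly continuous and the objective values are bounded below, the mean value theorem turns this inequality into both conclusions of the theorem of Ferris and Mangasarian. No other property of the iteration was used, so the proof applies to any sequence in $X$ that satisfies (2.1).
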